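\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate}

\newcommand{\vct}{\bm}
\newcommand{\K}{\mathrm{K}}
\newcommand{\KG}{K_{\mathrm{G}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\trans}{\mathrm{T}}
\newcommand{\Cut}{\mathrm{CUT}^{\pm}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\algh}{\mathcal{A}_{\mathrm{h}}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\ev}[1]{\langle#1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

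\title{A universal bound on the quantum violation of \\
  two-body correlation Bell inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The inequalities valid for the cut polytope of a complete $k$-partite
  graph are the $k$-party Bell inequalities built from pairwise
  correlations of $\pm1$-valued measurements.
  For $k=2$, Tsirelson's theorem bounds the ratio of the quantum maximum
  to the classical maximum by Grothendieck's constant.
  For general $k$ the same method gives $O(\log k)$, and it cannot give
  less.
  We prove that the ratio is at most $15$, whatever the numbers of
  parties and of measurements.
  The bound allows one-body terms, and it holds for commuting operators
  on an arbitrary Hilbert space.
  The proof measures a random third of the parties and rounds the
  covariance that remains among the others.
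  We also treat a general graph, where only adjacent observables are
  required to commute.
  The ratio is at most $5\cdot3^\ell$ if adjacency is the disjointness
  relation of a family of $\ell$-element sets, whereas its maximum over
  all graphs with $n$ nodes is $\Theta(\log n)$.
\end{abstract}

\section{Introduction}

\paragraph*{Cut polytopes and Bell inequalities for many parties.}
Consider $k$ parties, each of which can perform one of several
measurements with outcomes $\pm1$.
Take a node for each measurement, and join two nodes when they belong to
different parties.
This gives a complete $k$-partite graph $G=(V,E)$.
An experiment assigns to each edge $uv$ the expected product $c_{uv}$ of
the two outcomes.
The vectors $\vct{c}$ that have a local hidden variable model form the
cut polytope of $G$, written in $\pm1$ coordinates.
Its valid inequalities
\begin{equation}
  \sum_{uv\in E}a_{uv}c_{uv}\le a_0
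  \label{eq:bell}
\end{equation}
are the \emph{two-body correlation Bell inequalities}.

Avis, Imai and Ito~\cite{AII}, extending their work with Sasaki on two
parties~\cite{AIIS}, used triangular elimination to construct large
families of facets of these polytopes, and pointed to $k$-party games as
their application.
Two-body inequalities have since become a standard way to detect
nonlocality in many-body systems, where correlations of high order are
hard to measure~\cite{Tura}.
We ask how far quantum mechanics can exceed the right-hand side of
(\ref{eq:bell}).
In particular, can the factor be made arbitrarily large by adding
parties?

\paragraph*{Known bounds on the violation.}
For two parties, Tsirelson~\cite{Tsi} showed that the supremum of the
factor is Grothendieck's constant $\KG$, which lies between $1.67$ and
$1.79$.
If products of three outcomes are allowed, the factor is unbounded
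already for three parties~\cite{PWPVJ}.

For two-body inequalities with $k$ parties, one can replace the
observables by vectors, as Tsirelson did.
The theorem of Alon, Makarychev, Makarychev and Naor~\cite{AMMN} then
gives the bound $O(\log k)$.
To our knowledge this is the best earlier bound that is independent of
the dimension and of the number of measurements.
The same paper shows that the vector relaxation does lose a factor of
order $\log k$.
For traceless observables on qubits, the constant $9$ follows from Lieb's
approximation by product states~\cite{Lieb,BGKT}, but such approximations
deteriorate as the local dimension grows.

The difficulty comes from the fact that (\ref{eq:bell}) is one-sided.
Splitting the parties at random into two groups bounds the quantum value
by $2\KG$ times the largest \emph{absolute} classical value.
That quantity can be far larger than $a_0$, even for a facet.
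For odd $k$, the left-hand side of $-\sum_{u<v}c_{uv}\le(k-1)/2$ on
$\K_k$ reaches the absolute value $k(k-1)/2$.
It is the one-sided ratio that determines how much white noise a
violation can tolerate.

\paragraph*{Our results.}
We prove that every quantum correlation vector satisfies
\[
  \sum_{uv\in E}a_{uv}c_{uv}\le15\,a_0
\]
whenever (\ref{eq:bell}) is valid for the cut polytope of a complete
multipartite graph (Theorem~\ref{theorem:main}).
Thus Tsirelson's bound extends, with a larger constant, to any number of
parties.
The Hilbert space is arbitrary, and observables of different parties are
only assumed to commute.
The bound also covers one-body terms, and XOR games in which two out of
$k$ players are questioned.
For measurements with $d$ outcomes, the pairwise statistics become local
at visibility $1/(60d^2)$, again independently of $k$
(Corollary~\ref{cor:outcomes}).

The question makes sense for any graph $G$, if one asks that adjacent
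observables commute.
The inequalities for the cut polytope are then noncontextuality
inequalities~\cite{AT}.
We prove the bound $5\cdot3^\ell$ when the nodes can be labelled by
$\ell$-element sets so that adjacency means disjointness
(Theorem~\ref{theorem:label}).
Some condition on the graph is needed: the largest ratio over graphs with
$n$ nodes is $\Theta(\log n)$ (Theorem~\ref{theorem:log}).
So the bound $O(\log k)$ is sharp for $k$-partite graphs in general, and
it drops to a constant when the graph is complete $k$-partite.
Unbounded ratios were known in two related settings.
Pitowsky~\cite{Pit} obtained them from~\cite{AMMN} for hidden variable
models that are required to reproduce perfect correlations.
Amaral, Terra Cunha and Cabello~\cite{ATC} obtained them for sums of
probabilities of events, a ratio which is not measured from the centre of
the polytope.

\paragraph*{Method and its sources.}
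We perform one joint measurement on a random third of the parties.
The conditional expectations of the other observables form a classical
model.
The measurement is chosen so that the average conditional covariance is
dominated by a matrix that vanishes on the edges of $G$ and has bounded
diagonal.
Such a covariance can be rounded to cuts with constant loss, by a variant
of Krivine's method~\cite{Kri}; see~\cite{BOV} for an earlier use of that
method on graphs.
For classical distributions, reducing a covariance matrix by conditioning
is a familiar idea~\cite{Eld,EM}.

The measurement must predict many noncommuting observables at once, with
a loss that depends neither on their number nor on the dimension.
Kempe, Kobayashi, Matsumoto, Toner and Vidick~\cite{KKMTV} used agreement
among three parties for a similar purpose, with a loss polynomial in the
number of observables.
We build the measurement on a binary tree and analyse it with the second
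moment calculation of Kesten and Stigum~\cite{KS,EKPS}.
Broadcasting on quantum trees is studied in~\cite{YM,FC}, and repeated
doubling of the number of systems is also used in the recent de Finetti
theorem~\cite{LOCC}.

\paragraph*{Organization of the paper.}
Section~\ref{sect:prelim} fixes notation and quotes the results that we
use.
The upper bounds and their consequences are in
Section~\ref{sect:bounded}.
The graphs with logarithmic violation are constructed in
Section~\ref{sect:general}.
Section~\ref{sect:conclusion} lists some questions that remain.

\section{Preliminaries} \label{sect:prelim}

Graphs are finite and simple and have at least one edge.
For real symmetric matrices or self-adjoint operators, $X\preceq Y$ means
that $Y-X$ is positive semidefinite.
The entrywise product of matrices is written $X\circ Y$, and the
entrywise $n$th power is $X^{\circ n}$.
By Schur's theorem, $X,Y\succeq0$ implies $X\circ Y\succeq0$.

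\subsection{Classical and quantum correlations on a graph}

\begin{definition}[Cut polytope]
  For a graph $G=(V,E)$, let $\Cut(G)\subseteq\RR^E$ be the convex hull
  of the vectors $(y_uy_v)_{uv\in E}$ with $\vct{y}\in\{\pm1\}^V$.
\end{definition}

The substitution $x_{uv}=(1-c_{uv})/2$ turns $\Cut(G)$ into the usual 0-1
cut polytope~\cite{DL}.
The origin is the barycentre of $\Cut(G)$ and is an interior point.
If $\vct{x}\in[-1,1]^V$, then $(x_ux_v)_{uv\in E}\in\Cut(G)$, as one sees
by choosing independent signs with means $x_u$.

\begin{definition}[Quantum correlations]
  A \emph{realization} of $G$ consists of a complex Hilbert space, a unit
  vector $\psi$, and self-adjoint operators $A_u$ $(u\in V)$ with
  $\norm{A_u}\le1$ such that $A_uA_v=A_vA_u$ for all $uv\in E$.
  We write $\ev{A}=\ev{\psi,A\psi}$.
  The set of the vectors $(\ev{A_uA_v})_{uv\in E}$ given by all
  realizations is denoted by $\Q(G)$.
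  The \emph{violation ratio} of $G$ is
  \[
    \kappa(G)=\min\{K\ge0\mid \Q(G)\subseteq K\cdot\Cut(G)\}.
  \]
\end{definition}

Mixed states are covered by purification, and $\Cut(G)\subseteq\Q(G)$, so
$\kappa(G)\ge1$.
By convex separation, $\kappa(G)\le K$ holds exactly when every
inequality $\vct{a}^\trans\vct{c}\le a_0$ valid for $\Cut(G)$ gives an
inequality $\vct{a}^\trans\vct{c}\le Ka_0$ valid for $\Q(G)$.

\begin{example}
  Commuting observables have a joint distribution, so $\kappa(\K_n)=1$.
  The CHSH inequality gives $\kappa(\K_{2,2})=\sqrt2$, and
  $\sup_{m,n}\kappa(\K_{m,n})=\KG$~\cite{Tsi}.
  In particular, deleting edges can increase $\kappa$.
\end{example}

\subsection{Tools}

We use Grothendieck's identity: if $g,g'$ are jointly Gaussian with mean
zero and variance one, then
\begin{equation}
  \EE[\operatorname{sgn}g\,\operatorname{sgn}g']
  =\frac2\pi\arcsin\EE[gg'].
  \label{eq:arcsin}
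\end{equation}

The next theorem is needed only in Section~\ref{sect:general}.

\begin{theorem}[\cite{AMMN}] \label{theorem:ammn}
  There is an absolute constant $C_0$ with the following property.
  If $G=(V,E)$ is $k$-partite and $\xi_u$ $(u\in V)$ are vectors of norm
  at most one in a real Hilbert space, then
  $(\ev{\xi_u,\xi_v})_{uv\in E}\in(C_0\log k)\cdot\Cut(G)$.
\end{theorem}

For a von Neumann algebra $\alg$, let $\algh$ be its self-adjoint part.
A \emph{measurement} in $\alg$ is a finite family $M=(M_z)$ of positive
elements with sum $I$.
We use Sakai's linear Radon--Nikodym theorem.

\begin{theorem}[{\cite[Section~1.24]{Sak}}] \label{theorem:sakai}
  Let $\varphi$ and $\tau$ be normal positive functionals on a von
  Neumann algebra $\alg$, with $\varphi\le\tau$.
  Then there is $H\in\alg$ with $0\preceq H\preceq I$ such that
  $\varphi(Z)=\frac12\tau(HZ+ZH)$ for all $Z\in\alg$.
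\end{theorem}

A reader interested only in finite dimensions may take $\alg$ to be a
$*$-algebra of matrices.
If $\tau$ has an invertible density $\rho$ and $\varphi$ has density
$\rho'$, then $H=2\int_0^\infty e^{-t\rho}\rho'e^{-t\rho}\,dt$.

\section{Graphs with bounded violation} \label{sect:bounded}

\subsection{Statement of the bound}

\begin{theorem} \label{theorem:main}
  Every complete multipartite graph $G$ satisfies $\kappa(G)\le15$.
\end{theorem}

The proof applies without extra work to a larger class of graphs.

\begin{definition}[Labelling by sets]
  Let $\ell\ge1$.
  An \emph{$\ell$-labelling} of $G=(V,E)$ assigns to each node $u$ an
  $\ell$-element subset $e_u$ of a finite set $P$, so that $uv\in E$ if
  and only if $e_u\cap e_v=\varnothing$.
  Different nodes may receive the same set.
\end{definition}

\begin{example}
  The graphs with a $1$-labelling are the complete multipartite graphs;
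  here $P$ is the set of parties.
  The complement of a line graph has a $2$-labelling.
  If each observable acts on $\ell$ sites of a many-body system, and we
  correlate observables on disjoint sets of sites, then the graph has an
  $\ell$-labelling.
\end{example}

\begin{theorem} \label{theorem:label}
  If $G$ has an $\ell$-labelling, then $\kappa(G)\le5\cdot3^\ell$.
\end{theorem}

Theorem~\ref{theorem:main} is the case $\ell=1$.
We prove Theorem~\ref{theorem:label} in three steps.
First we construct a measurement for three symmetric parties.
Next we apply it to a random division of $P$ into three groups, which
splits the correlations into a classical part and a remainder.
Finally we round the remainder.

\subsection{One measurement that predicts many observables}

\begin{definition}[Three-party form]
  A \emph{three-party form} on a von Neumann algebra $\alg$ is a
  symmetric real trilinear form $\sigma$ on $\algh$ that is ultraweakly
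  continuous in each argument, is nonnegative on triples of positive
  elements, and satisfies $\sigma(I,I,I)=1$.
  We abbreviate $\sigma(X,Y)=\sigma(X,Y,I)$ and
  $\sigma(X)=\sigma(X,I,I)$.
\end{definition}

For a measurement $M$ and $X\in\algh$, put
\[
  q_M(X)=\sum_{z:\,\sigma(M_z)>0}\frac{\sigma(M_z,X)^2}{\sigma(M_z)}.
\]
When one party performs $M$, this is the mean square of the conditional
expectation of $X$ at another party.

\begin{lemma} \label{lemma:predict}
  Let $\sigma$ be a three-party form on $\alg$, let
  $X_1,\dots,X_N\in\algh$, and let $\varepsilon>0$.
  There is a measurement $M$ in $\alg$ such that, for all
  $\vct{b}\in\RR^N$, the element $X=\sum_ub_uX_u$ satisfies
  \[
    q_M(X)\ge5\sigma(X,X)-4\sigma(X^2)-\varepsilon\norm{\vct{b}}^2.
  \]
\end{lemma}

In other words, up to the error term, the mean conditional variance
$\sigma(X^2)-q_M(X)$ is at most five times the quantity
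$\sigma(X^2)-\sigma(X,X)$, which measures how much two parties disagree
about $X$.

\begin{proof}
  The map $X\mapsto\sigma(X)$ extends to a normal state $\tau$ on $\alg$.
  For $X,Y\succeq0$, the map $Z\mapsto\sigma(X,Y,Z)$ extends to a normal
  positive functional that is at most $\norm{X}\norm{Y}\tau$.

  We first reduce to the case where $\tau$ is faithful.
  Let $\Pi$ be the support projection of $\tau$.
  The functionals just described vanish on $I-\Pi$.
  By the Cauchy--Schwarz inequality and symmetry, $\sigma$ is therefore
  unchanged when any argument $Z$ is replaced by $\Pi Z\Pi$.
  Moreover $\sigma((\Pi X\Pi)^2)=\sigma(X\Pi X)\le\sigma(X^2)$.
  Hence it suffices to find a measurement in $\Pi\alg\Pi$ for the
  elements $\Pi X_u\Pi$, and to add the outcome $I-\Pi$.
  From now on $\tau$ is faithful.

  Then $(X,Y)=\frac12\tau(XY+YX)$ is an inner product on $\algh$.
  Denote its norm by $\norm{\cdot}_2$ and the completion by
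  $\mathcal{E}$.
  For $X,Y\in\algh$, define $X*Y\in\algh$ by
  \[
    (X*Y,Z)=\sigma(X,Y,Z)\qquad\text{for all $Z\in\algh$}.
  \]
  When $X,Y\succeq0$, such an element exists and is positive by
  Theorem~\ref{theorem:sakai}.
  Existence in general follows by linearity, and uniqueness follows from
  faithfulness.
  The product $*$ is bilinear and commutative, and
  \[
    I*I=I,\qquad\sigma(X*Y)=\sigma(X,Y).
  \]

  Let $TX=X*I$, so that $(TX,Y)=\sigma(X,Y)$.
  If $X$ and $Y$ have finite spectra, the values of $\sigma$ on pairs of
  their spectral projections form a probability distribution.
  The Cauchy--Schwarz inequality then gives
  $\abs{\sigma(X,Y)}\le\norm{X}_2\norm{Y}_2$.
  Elements with finite spectrum are dense in $\algh$ in operator norm, so
  this holds for all $X,Y$.
  Thus $T$ extends to a self-adjoint contraction on $\mathcal{E}$.

  Take any $Y_1,\dots,Y_N\in\algh$ with finite spectra, and write
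  $Y=\sum_ub_uY_u$.
  We construct measurements $M^{(n)}$, independent of $\vct{b}$, and real
  functions $f_n$ on their outcomes, such that
  \begin{equation}
    \sum_zf_n(z)M^{(n)}_z=T^nY.
    \label{eq:unbiased}
  \end{equation}
  Put $s_n=\sum_zf_n(z)^2\sigma(M^{(n)}_z)$.
  An outcome of $M^{(0)}$ is a pair $(u,y)$, where $y$ is an eigenvalue
  of $Y_u$.
  Its operator is $1/N$ times the corresponding spectral projection, and
  $f_0(u,y)=Nb_uy$.
  Then (\ref{eq:unbiased}) holds for $n=0$, and
  $s_0=N\sum_ub_u^2\norm{Y_u}_2^2$.
  Given $M^{(n)}$ and $f_n$, set
  \[
    M^{(n+1)}_{(z,z')}=M^{(n)}_z*M^{(n)}_{z'},\qquad
    f_{n+1}(z,z')=\frac{f_n(z)+f_n(z')}2.
  \]
  These operators are positive and sum to $I*I=I$.
  Their sum weighted by $f_{n+1}$ is $(T^nY)*I=T^{n+1}Y$, as required.
  Expanding the square of $f_{n+1}$ gives
  \[
    s_{n+1}=\tfrac12s_n+\tfrac12\sigma(T^nY,T^nY)
           =\tfrac12s_n+\tfrac12(Y,T^{2n+1}Y).
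  \]

  For every real function $f$ on the outcomes of a measurement $M$,
  \[
    q_M(X)\ge2\sum_zf(z)\sigma(M_z,X)-\sum_zf(z)^2\sigma(M_z).
  \]
  This holds term by term; note that $\sigma(M_z)=0$ implies
  $\sigma(M_z,X)=0$.
  We apply it to $M^{(n)}$ and $f_n$ and solve the recursion for $s_n$.
  The result is
  \begin{equation}
    q_{M^{(n)}}(X)\ge
    2(T^{n+1}Y,X)-\sum_{i=1}^n2^{-i}\bigl(Y,T^{2(n-i)+1}Y\bigr)
    -2^{-n}N\sum_ub_u^2\norm{Y_u}_2^2.
    \label{eq:tree}
  \end{equation}
  For fixed $n$, the right-hand side is a quadratic form in $\vct{b}$
  whose coefficients are continuous in $(Y_1,\dots,Y_N)\in\mathcal{E}^N$.
  Elements with finite spectrum are dense in $\mathcal{E}$.
  So it is enough to find $n$ and $Y_1,\dots,Y_N\in\mathcal{E}$ for which
  the right-hand side is at least
  $5\sigma(X,X)-4\sigma(X^2)-\frac\varepsilon2\norm{\vct{b}}^2$.

  Using the spectral theorem, take $Y_u=h(T)X_u$, where
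  \[
    h(\lambda)=\begin{cases}
      \lambda^{-n}(2\lambda^2-1) & \text{if $3/4\le\lambda\le1$,} \\
      0 & \text{if $-1\le\lambda<3/4$.}
    \end{cases}
  \]
  Since $2^{-n}\norm{Y_u}_2^2\le(8/9)^n\norm{X_u}_2^2$, the term
  subtracted last in (\ref{eq:tree}) is at most
  $\frac\varepsilon2\norm{\vct{b}}^2$ for large $n$.
  The other two terms together equal $(X,g(T)X)$, where $g(\lambda)=0$
  for $\lambda<3/4$, and for $\lambda\ge3/4$
  \[
    g(\lambda)=2\lambda(2\lambda^2-1)
      -\lambda(2\lambda^2-1)^2\sum_{i=1}^n(2\lambda^2)^{-i}
    \ge\lambda(2\lambda^2-1).
  \]
  We have $g(\lambda)\ge5\lambda-4$ throughout $[-1,1]$.
  This is clear for $\lambda<3/4$, and otherwise it follows from
  \[
    \lambda(2\lambda^2-1)-(5\lambda-4)=2(\lambda-1)^2(\lambda+2).
  \]
  Therefore
  $(X,g(T)X)\ge5(X,TX)-4(X,X)=5\sigma(X,X)-4\sigma(X^2)$.
\end{proof}

\subsection{Splitting off a classical part}

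\begin{proposition} \label{prop:split}
  Suppose that $G=(V,E)$ has an $\ell$-labelling, and let
  $\vct{c}\in\Q(G)$.
  Then there are $\vct{w}\in\Cut(G)$ and real symmetric $V\times V$
  matrices $\Gamma$ and $D$ with the following properties.
  \begin{enumerate}[(i)]
  \item
    $c_{uv}=(9/4)^\ell w_{uv}+\Gamma_{uv}$ and $D_{uv}=0$ for all
    $uv\in E$.
  \item
    $0\preceq\Gamma\preceq D$.
  \item
    $\Gamma_{uu}\le\frac12\cdot3^\ell$ and
    $D_{uu}\le\frac92\cdot3^\ell$ for all $u\in V$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Fix a realization that gives $\vct{c}$.
  For all $u,v\in V$, put $C_{uv}=\operatorname{Re}\ev{A_uA_v}$ and
  $j_{uv}=\abs{e_u\cap e_v}$.
  For $t\ge0$, let $C[t]$ be the matrix with entries $t^{j_{uv}}C_{uv}$,
  where $0^0=1$.
  The entry of $C[t]$ at an edge $uv$ is $c_{uv}$ for every $t$, and its
  diagonal entries lie in $[0,t^\ell]$.

  For $S\subseteq P$, let $\alg_S$ be the von Neumann algebra generated
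  by $I$ and the operators $A_u$ with $e_u\subseteq S$.
  Algebras that belong to disjoint sets commute.
  Let $\alg=\bigoplus_{S\subseteq P}\alg_S$, and write its elements as
  $X=(X_S)$.
  Divide $P$ into $S_1,S_2,S_3$ by placing each element independently and
  uniformly at random, and define
  \[
    \sigma(X,Y,Z)=\EE\ev{X_{S_1}Y_{S_2}Z_{S_3}}.
  \]
  The three factors commute, so $\sigma$ is a three-party form on $\alg$.

  For $\vct{b}\in\RR^V$, let $B_S=\sum_{u:\,e_u\subseteq S}b_uA_u$ and
  $B=(B_S)\in\algh$.
  The element $B$ depends linearly on $\vct{b}$.
  Since $\abs{e_u\cup e_v}=2\ell-j_{uv}$, we have
  \begin{equation}
    \sigma(B,B)=9^{-\ell}\,\vct{b}^\trans C[0]\vct{b},\quad
    \sigma(B^2)=9^{-\ell}\,\vct{b}^\trans C[3]\vct{b},\quad
    \EE\ev{B_{P\setminus S_1}^2}
      =(4/9)^\ell\,\vct{b}^\trans C[3/2]\vct{b}.
    \label{eq:moments}
  \end{equation}

  Given $\varepsilon>0$, let $M$ be the measurement that
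  Lemma~\ref{lemma:predict} provides for the family of the elements $B$,
  and write $M_z=(M_{z,S})$.
  Draw $S$ with the distribution of $S_1$, and then draw $z$ with
  probability $\ev{M_{z,S}}$.
  Define a random vector $\vct{x}$ by
  \[
    x_u=\begin{cases}
      \ev{M_{z,S}A_u}/\ev{M_{z,S}} & \text{if $e_u\cap S=\varnothing$,} \\
      0 & \text{otherwise.}
    \end{cases}
  \]
  In the first case $A_u$ commutes with the positive operator $M_{z,S}$.
  Hence $\vct{x}\in[-1,1]^V$.
  We bound $W=\EE[\vct{x}\vct{x}^\trans]$ from both sides.

  The operator $B_{P\setminus S}$ commutes with $M_{z,S}$, so the
  Cauchy--Schwarz inequality gives
  \[
    (\vct{b}^\trans\vct{x})^2
    =\left(\frac{\ev{M_{z,S}B_{P\setminus S}}}{\ev{M_{z,S}}}\right)^2
    \le\frac{\ev{M_{z,S}B_{P\setminus S}^2}}{\ev{M_{z,S}}}.
  \]
  Taking expectations and using (\ref{eq:moments}), we get
  $W\preceq(4/9)^\ell C[3/2]$.

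  Conditionally on $S_1=S$, a set $e_u$ disjoint from $S$ lies in $S_2$
  with probability $2^{-\ell}$.
  Therefore $\sigma(M_z)=\Pr[z]$ and
  \[
    \sigma(M_z,B)=2^{-\ell}\,\EE_S\ev{M_{z,S}B_{P\setminus S}}
    =2^{-\ell}\Pr[z]\;\EE[\vct{b}^\trans\vct{x}\mid z].
  \]
  By Jensen's inequality,
  $q_M(B)\le4^{-\ell}\vct{b}^\trans W\vct{b}$.
  Together with Lemma~\ref{lemma:predict} and (\ref{eq:moments}), this
  shows that
  \[
    5C[0]-4C[3]-9^\ell\varepsilon I\;\preceq\;(9/4)^\ell W
    \;\preceq\;C[3/2].
  \]
  The matrix $W$ lies in the convex hull of
  $\{\vct{x}\vct{x}^\trans\mid\vct{x}\in[-1,1]^V\}$, which is compact.
  Letting $\varepsilon\to0$, we find a matrix $W$ in this convex hull
  that satisfies the same bounds with $\varepsilon=0$.

  Now put $\vct{w}=(W_{uv})_{uv\in E}\in\Cut(G)$ and
  \[
    \Gamma=C[3/2]-(9/4)^\ell W,\qquad D=C[3/2]+4C[3]-5C[0].
  \]
  Property~(ii) is the pair of bounds on $W$.
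  At an edge, $D_{uv}=(1+4-5)c_{uv}=0$, so (i) holds.
  Finally $\Gamma_{uu}\le(3/2)^\ell\le\frac12\cdot3^\ell$ and
  $D_{uu}\le(3/2)^\ell+4\cdot3^\ell\le\frac92\cdot3^\ell$.
\end{proof}

\subsection{Rounding the remainder}

Rounding an arbitrary positive semidefinite matrix to cuts can cost a
logarithmic factor.
The upper bound $D$ removes this cost, because we may add entrywise
powers of $D$ to a matrix without changing its entries on the edges.

\begin{lemma} \label{lemma:round}
  Let $G=(V,E)$ be a graph, and let $0\preceq\Gamma\preceq D$ be real
  symmetric $V\times V$ matrices.
  Suppose that $D_{uv}=0$ for $uv\in E$, and that $\Gamma_{uu}\le1$ and
  $D_{uu}\le9$ for $u\in V$.
  Then $(\Gamma_{uv})_{uv\in E}\in\frac{27\pi}{10}\cdot\Cut(G)$.
\end{lemma}

\begin{proof}
  By Schur's theorem, $\Gamma^{\circ n}\succeq0$ and
  \[
    D^{\circ n}-\Gamma^{\circ n}
    =(D-\Gamma)\circ\sum_{i=0}^{n-1}D^{\circ i}\circ\Gamma^{\circ(n-1-i)}
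    \succeq0
  \]
  for every $n\ge1$.
  Let $\gamma=5/27$.
  Then the matrix
  \[
    \Sigma=\sum_{n\equiv1\ (\mathrm{mod}\ 4)}
             \frac{\gamma^n}{n!}\Gamma^{\circ n}
          +\sum_{n\equiv3\ (\mathrm{mod}\ 4)}
             \frac{\gamma^n}{n!}\bigl(D^{\circ n}-\Gamma^{\circ n}\bigr)
  \]
  is positive semidefinite, and $\Sigma_{uv}=\sin(\gamma\Gamma_{uv})$ for
  $uv\in E$.
  On the diagonal,
  \[
    \Sigma_{uu}\le\frac5{27}+\frac{(5/3)^3}{3!}
      +\sum_{n\ge7}\frac{(5/3)^n}{n!}<0.186+0.772+0.010<1.
  \]
  Increase the diagonal entries to $1$, and take a centred Gaussian
  vector with the resulting covariance matrix.
  Let $y_u$ be the signs of its coordinates.
  Since $\abs{\gamma\Gamma_{uv}}\le\gamma<\pi/2$,
  identity~(\ref{eq:arcsin}) gives
  $\EE[y_uy_v]=(2\gamma/\pi)\Gamma_{uv}$ for $uv\in E$.
  As $\pi/(2\gamma)=27\pi/10$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:label}]
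  Let $\vct{c}\in\Q(G)$, and take $\vct{w}$, $\Gamma$ and $D$ from
  Proposition~\ref{prop:split}.
  Apply Lemma~\ref{lemma:round} to $2\cdot3^{-\ell}\Gamma$ and
  $2\cdot3^{-\ell}D$.
  By convexity, $\vct{c}\in K\cdot\Cut(G)$ with
  \[
    K=\Bigl(\frac94\Bigr)^\ell+\frac{27\pi}{20}\,3^\ell
     \le\Bigl(\frac34+\frac{27\pi}{20}\Bigr)3^\ell<5\cdot3^\ell.
    \qedhere
  \]
\end{proof}

\subsection{Bell inequalities and $k$-party games}

In this subsection $V$ is the finite set of the measurements of $k$
parties, and $E$ is the set of the pairs that belong to different
parties.
Operators of different parties commute.

\begin{corollary} \label{cor:bell}
  Suppose that
  $\sum_{u\in V}a_uy_u+\sum_{uv\in E}a_{uv}y_uy_v\le a_0$ for all
  $\vct{y}\in\{\pm1\}^V$.
  Then all self-adjoint contractions $A_u$ that commute along $E$ satisfy
  \[
    \sum_{u\in V}a_uA_u+\sum_{uv\in E}a_{uv}A_uA_v\preceq15\,a_0I.
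  \]
\end{corollary}

\begin{proof}
  Add a party with a single node $0$, and set $A_0=I$ and $a_{0u}=a_u$.
  Substituting $y_0y_u$ for $y_u$ shows that the resulting inequality is
  valid for the cut polytope of the complete $(k+1)$-partite graph.
  Apply Theorem~\ref{theorem:main} with each unit vector $\psi$.
\end{proof}

\begin{example}
  A referee chooses two out of $k$ players, a question for each, and a
  required parity, according to any joint distribution.
  Each chosen player sees only his or her own question and returns a bit.
  The players win if the sum of the two bits has the required parity.
  The bias, which is the probability of winning minus that of losing, is
  a linear function of $\vct{c}$.
  Hence the optimal bias with entanglement is at most $15$ times the
  optimal classical bias.
  This applies in particular to the games given by the facets in
  Corollary~3 of~\cite{AII}.
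\end{example}

\begin{corollary} \label{cor:outcomes}
  Let each $u\in V$ be a measurement $(F_{u,1},\dots,F_{u,d})$ with $d$
  outcomes, and let $\eta=1/(60d^2)$.
  There is a local hidden variable model for the $k$ parties in which,
  for every $uv\in E$, the outcomes $(i,j)$ have probability
  \[
    \eta\,\ev{F_{u,i}F_{v,j}}+(1-\eta)/d^2.
  \]
\end{corollary}

\begin{proof}
  Give the owner of $u$ the $d$ observables $F_{u,i}$, and add a party
  with the single observable $A_0=I/(2d)$.
  Theorem~\ref{theorem:main} yields random signs $y_0$ and $y_{u,i}$
  whose correlations between different parties are $1/15$ times the
  quantum ones.
  After multiplying all signs by $y_0$, we may assume $y_0=1$.
  Put
  \[
    \delta_{u,i}=\frac1{2d}\Bigl(y_{u,i}-\frac1d\sum_{j=1}^dy_{u,j}\Bigr),
    \qquad \tilde F_{u,i}=F_{u,i}-\frac1dI.
  \]
  Then $\abs{\delta_{u,i}}\le1/d$ and $\sum_i\delta_{u,i}=0$.
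  Moreover $\EE\,\delta_{u,i}=\eta\ev{\tilde F_{u,i}}$, and
  $\EE[\delta_{u,i}\delta_{v,j}]=\eta\ev{\tilde F_{u,i}\tilde F_{v,j}}$
  for $uv\in E$.
  Use $\vct{y}$ as the hidden variable, and let measurement $u$ return
  $i$ with probability $1/d+\delta_{u,i}$.
  Expanding $\EE[(1/d+\delta_{u,i})(1/d+\delta_{v,j})]$ gives the stated
  probabilities.
\end{proof}

\section{Logarithmic violation for general graphs} \label{sect:general}

We now show that, on a general graph, commutation along the edges does
not improve the order of the bound given by the vector relaxation.

\begin{theorem} \label{theorem:log}
  The maximum of $\kappa(G)$ over the graphs with $n$ nodes is
  $\Theta(\log n)$.
  The supremum of $\kappa(G)$ over the $k$-partite graphs, not
  necessarily complete, is $\Theta(\log k)$.
\end{theorem}

The nodes of our graph are copies of the $\pm1$-valued functions of
commuting Pauli operators.
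The copies force a classical model to be nearly linear in the operators,
and a fourth moment estimate shows that a bounded linear model is small.
Forcing bounded functions on a cube to be linear is an idea of Arora,
Berger, Hazan, Kindler and Safra~\cite{ABHKS}.
Fourth moments of stabilizer measurements were used by Kueng, Zhu and
Gross~\cite{KZG} to study state discrimination.

\subsection{An inequality for Pauli operators}

Let $r\ge3$ and $R=2^r$, and let $\ntr$ be the trace on $R\times R$
matrices divided by $R$.
We recall the standard facts about the Pauli operators $W_p$,
$p\in\FF_2^{2r}$, on $r$ qubits.
They are Hermitian and unitary, they are orthonormal with respect to
$\ntr$, and $W_0=I$.
They satisfy
\[
  W_pW_q=\theta(p,q)W_{p+q}=\chi(p,q)W_qW_p,
\]
where $\abs{\theta(p,q)}=1$ and $\chi(p,q)=(-1)^{\omega(p,q)}$ for a
nondegenerate alternating form $\omega$.
The matrix $(\chi(p,q))$ is a Hadamard matrix of order $R^2$, so its
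operator norm is $R$.

A subspace on which $\omega$ vanishes is called isotropic.
Let $\mathcal{L}$ be the set of the isotropic subspaces of dimension $r$.
An isotropic subspace of dimension $j$ lies in exactly
$\prod_{i=1}^{r-j}(2^i+1)$ members of $\mathcal{L}$.
Thus $\abs{\mathcal{L}}\le2^{2R}$.
The probability $\pi_j$ that a uniformly random $L\in\mathcal{L}$
contains a given isotropic subspace of dimension $j$ satisfies
\begin{equation}
  \pi_1=\frac1{R+1},\qquad
  \pi_3=\frac1{(R+1)(R/2+1)(R/4+1)}\le\frac8{(R+1)^3}.
  \label{eq:lagrangian}
\end{equation}

For $L\in\mathcal{L}$, the real span of $\{W_p\mid p\in L\}$ consists of
all the real diagonal matrices in some orthonormal basis.
Let $\Lambda_L$ be the set of the $2^R$ matrices in this span with square
$I$, and let $\Lambda=\bigcup_L\Lambda_L$.
Then $\Lambda$ contains every $W_p$, and $\abs{\Lambda}\le2^{3R}$.
For $h\colon\FF_2^{2r}\to\RR$, define
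\[
  \hat h(B)=\sum_ph(p)\ntr(W_pB),\qquad
  \mu(h)=\max_{B\in\Lambda}\abs{\hat h(B)}.
\]

\begin{lemma} \label{lemma:pauli}
  Every $h\colon\FF_2^{2r}\to\RR$ satisfies
  $\sum_{p\ne0}h(p)^2\le44(R+1)\,\mu(h)^2$.
\end{lemma}

\begin{proof}
  Since $\abs{h(0)}=\abs{\hat h(I)}\le\mu(h)$, replacing $h(0)$ by $0$ at
  most doubles $\mu(h)$.
  So we assume $h(0)=0$ and $h\ne0$, put $s=\sum_ph(p)^2$ and
  $\mu=\mu(h)$, and prove $s\le11(R+1)\mu^2$.

  For $L\in\mathcal{L}$, let $H_L=\sum_{p\in L}h(p)W_p$ and
  $s_L=\ntr H_L^2=\sum_{p\in L}h(p)^2$.
  Choose $B\in\Lambda_L$ with $H_LB=\abs{H_L}$.
  Then $\ntr\abs{H_L}=\hat h(B)\le\mu$, and H\"older's inequality gives
  \begin{equation}
    s_L^3\le(\ntr\abs{H_L})^2\,\ntr H_L^4\le\mu^2\,\ntr H_L^4.
    \label{eq:holder}
  \end{equation}

  We have $\ntr H_L^4=\sum_{\vct{p}\in L^4}w(\vct{p})$, where
  \[
    w(\vct{p})=h(p_1)h(p_2)h(p_3)h(p_4)\,
      \ntr(W_{p_1}W_{p_2}W_{p_3}W_{p_4}).
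  \]
  This weight vanishes unless the $p_i$ are nonzero and sum to zero.
  Such a quadruple either consists of two equal pairs or spans a subspace
  of dimension three.
  Call a quadruple commuting if its span is isotropic.
  Commuting quadruples made of two equal pairs have nonnegative weight,
  and those in $L^4$ contribute at most $3s_L^2$.
  Let $Z$ be the total weight of all the commuting quadruples.
  Averaging over $L$, we obtain
  \begin{equation}
    \EE\,\ntr H_L^4\le3\,\EE s_L^2+\pi_3Z.
    \label{eq:fourth}
  \end{equation}

  We claim that $Z\le Rs^2$.
  Write $\chi_{ij}=\chi(p_i,p_j)$.
  A quadruple with sum zero is commuting exactly when
  $\chi_{12}=\chi_{13}=\chi_{23}=1$.
  Hence $Z$ is the average of the eight sums
  \[
    Z_{\alpha\beta\gamma}=\sum_{p_1+p_2+p_3+p_4=0}
      w(\vct{p})\,\chi_{12}^\alpha\chi_{13}^\beta\chi_{23}^\gamma,
    \qquad\alpha,\beta,\gamma\in\{0,1\}.
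  \]
  Split the four indices into two pairs and fix the common sum $t$ of the
  two pairs.
  One variable $p$ from the first pair and one variable $q$ from the
  second remain free.
  The summand then has the form $\xi(p)\,\chi(p,q)^\nu\,\zeta(q)$, where
  $\abs{\xi(p)}=\abs{\zeta(p)}=\abs{h(p)h(p+t)}$ and $\nu$ is given by
  the following table.
  \[
    \begin{array}{c|c|c|c}
      t & (p,q) & \ntr(W_{p_1}W_{p_2}W_{p_3}W_{p_4}) & \nu \\ \hline
      p_1+p_2 & (p_1,p_3) & \theta(p_1,p_2)\,\theta(p_3,p_4)
        & \beta+\gamma \\
      p_1+p_3 & (p_1,p_2) & \chi_{23}\,\theta(p_1,p_3)\,\theta(p_2,p_4)
        & \alpha+\gamma+1 \\
      p_1+p_4 & (p_1,p_2) & \theta(p_4,p_1)\,\theta(p_2,p_3)
        & \alpha+\beta
    \end{array}
  \]
  The three values of $\nu$ have an odd sum, so one of them is odd.
  We use that splitting.
  Since $(\chi(p,q))$ has norm $R$, the sum over $p$ and $q$ is at most
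  $R\sum_ph(p)^2h(p+t)^2$ in absolute value.
  Summing over $t$ gives $\abs{Z_{\alpha\beta\gamma}}\le Rs^2$, which
  proves the claim.

  By (\ref{eq:lagrangian}), $\EE s_L=s/(R+1)$ and
  $\pi_3Z\le8(\EE s_L)^2\le8\,\EE s_L^2$.
  Now (\ref{eq:holder}) and (\ref{eq:fourth}) give
  \[
    \EE s_L\cdot\EE s_L^2\le\EE s_L^3\le11\mu^2\,\EE s_L^2,
  \]
  where the first inequality holds for any nonnegative random variable.
  Hence $s/(R+1)\le11\mu^2$.
\end{proof}

\subsection{Construction of the graph}

Let $m=2\abs{\Lambda}$.
The graph $G_r$ has the nodes $(B,i)$ with $B\in\Lambda$ and
$1\le i\le m$.
Two distinct nodes $(B,i)$ and $(B',i')$ are adjacent when $B$ and $B'$
commute.
The number of nodes is $2\abs{\Lambda}^2\le2^{6R+1}$.

\begin{proposition} \label{prop:lower}
  $\kappa(G_r)\ge(R-1)/176$.
\end{proposition}

\begin{proof}
  Let $K=\kappa(G_r)\ge1$.
  Assign the observable $B$ to the node $(B,i)$, and use the maximally
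  mixed state.
  By the definition of $K$, there are random signs $y_{B,i}$ with
  $\EE[y_{B,i}y_{B',i'}]=\ntr(BB')/K$ on every edge.
  Put $f(B)=\frac1m\sum_iy_{B,i}\in[-1,1]$.
  For commuting $B,B'\in\Lambda$,
  \begin{equation}
    \EE[f(B)f(B')]=\frac{\ntr(BB')}K+
    \begin{cases}
      (1-1/K)/m & \text{if $B=B'$,} \\
      0 & \text{otherwise.}
    \end{cases}
    \label{eq:clones}
  \end{equation}
  Consequently, if $\sum_B\alpha_BB=0$ is a real linear relation among
  pairwise commuting members of $\Lambda$, then
  $\EE(\sum_B\alpha_Bf(B))^2\le\frac1m\sum_B\alpha_B^2$.

  Define a random function $h$ by $h(p)=f(W_p)$.
  Each $B\in\Lambda_L$ satisfies the relation
  $B-\sum_{p\in L}\ntr(W_pB)W_p=0$.
  It is trivial if $B$ is one of the $W_p$, and otherwise the squares of
  its coefficients sum to $2$.
  Thus $\EE(f(B)-\hat h(B))^2\le2/m$ for all $B\in\Lambda$.
  It follows that $\Delta=\max_{B\in\Lambda}\abs{f(B)-\hat h(B)}$
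  satisfies $\EE\Delta^2\le2\abs{\Lambda}/m=1$.
  Since $\mu(h)\le1+\Delta$, we get $\EE\mu(h)^2\le4$.

  On the other hand, (\ref{eq:clones}) gives $\EE h(p)^2\ge1/K$ for every
  $p$.
  Taking expectations in Lemma~\ref{lemma:pauli}, we obtain
  $(R^2-1)/K\le176(R+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:log}]
  In any realization,
  $c_{uv}=\operatorname{Re}\ev{A_u\psi,A_v\psi}$ and
  $\norm{A_u\psi}\le1$.
  So both upper bounds follow from Theorem~\ref{theorem:ammn}.
  For the lower bounds, let $n$ be large, and let $R$ be the largest
  power of two with $2^{6R+1}\le n$.
  Add isolated nodes to $G_r$ until it has $n$ nodes.
  This does not change $\kappa$, which is $\Omega(\log n)$ by
  Proposition~\ref{prop:lower}.
  A graph with $k$ nodes is $k$-partite, so the second lower bound
  follows from the first.
\end{proof}

\begin{remark} \label{remark:ell}
  Every graph with $n$ nodes has an $n$-labelling: label a node by the
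  non-edges incident to it, and fill up the label with new elements used
  nowhere else.
  Hence the bound in Theorem~\ref{theorem:label} cannot be made
  independent of $\ell$.
\end{remark}

\section{Concluding remarks} \label{sect:conclusion}

The supremum of $\kappa(G)$ over the complete multipartite graphs lies
between $\KG$ and $15$.
We have not tried to optimize the upper bound, and we do not know whether
the supremum is strictly larger than $\KG$.
For graphs with an $\ell$-labelling, Theorem~\ref{theorem:label} and
Remark~\ref{remark:ell} leave a gap between $\Omega(\log\ell)$ and
$O(3^\ell)$.
It would also be interesting to characterize the hereditary classes of
graphs on which $\kappa$ is bounded.
Bounded chromatic number and the existence of an $\ell$-labelling with
bounded $\ell$ are two sufficient conditions.

\end{document}
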